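\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{sketchofproof}{Sketch of Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tv}{\operatorname{TV}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\CS}{\operatorname{CS}}
\newcommand{\fs}[1]{\sum\nolimits^{\circ}_{#1}}

\title{Annealed Langevin Monte Carlo Samples Spherical Spin Glasses\\ with Fields and Spikes up to the First Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
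\maketitle

\begin{abstract}
The cost of annealed Langevin Monte Carlo is controlled by the action of its interpolation curve, but the action is hard to estimate for a rugged target. We bound a truncated action for spherical mixed $p$-spin Hamiltonians perturbed by an arbitrary polynomial in finitely many linear statistics. This class includes external fields, ferromagnetic biases, and spiked matrix and tensor posteriors with misspecified parameters. We prove that the algorithm attains any inverse-polynomial accuracy in total variation, in polynomial time, along every curve that meets no static or dynamical phase transition. This hypothesis is an explicit finite-dimensional condition. In an external field, ordinary temperature annealing therefore succeeds throughout the region bounded by the de Almeida--Thouless and dynamical lines. The proof uses neither a planted model nor stochastic localization.
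\end{abstract}

\section{Introduction}

We study when annealing can sample from a high-dimensional distribution with a rugged energy landscape. Guo, Tao and Chen \cite{GTC25} showed that annealed Langevin diffusion (ALD) reaches accuracy $\varepsilon^2$ in Kullback--Leibler (KL) divergence in time $\cA/(4\varepsilon^2)$, where $\cA$ is the Wasserstein action of the interpolation curve. They deduced a bound polynomial in $\cA$ for its discretization, annealed Langevin Monte Carlo (ALMC). No isoperimetric inequality is needed, and the difficulty moves to estimating $\cA$. The action is polynomial for Gaussian mixtures whose means have equal norms \cite{GTC25}, and it can be exponential for other mixtures \cite{GTC26,CL26}.

Statistical physics suggests a general criterion: annealing should follow equilibrium until the curve meets a phase transition. We prove that this criterion is sufficient for a standard class of random landscapes. The target is $\pi\propto\ee^{H}$ on the unit sphere $S\subset\R^d$, with
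\begin{equation}\label{eq:model}
H(x)=\sqrt d\sum_{p=1}^{\bar p}\gamma_p\langle g_p,x^{\otimes p}\rangle+d\,\phi(x_1,\dots,x_k),\qquad \xi(s):=\sum_{p=1}^{\bar p}\gamma_p^2s^p .
\end{equation}
The tensors $g_p$ have independent standard Gaussian entries, and $\phi$ is any polynomial. The choice $\phi(b)=hb$ is an external field. The choice $\phi(b)=\sum_p\gamma_p\lambda_pb^p$ gives the posterior of a statistician who observes the spiked tensors $\lambda_p\sqrt d\,e_1^{\otimes p}+g_p$ and believes that the signal strengths are $\gamma_p$.

The strongest published guarantees for these models that we know of \cite{HMP,HMRW} assume $\phi=0$, $\gamma_1=0$, and $\xi''(s)<(1-s)^{-2}$ on $[0,1)$. Their proofs pass to a planted model, which requires the partition function to be comparable to its mean. In an external field it is exponentially smaller than its mean, and the symmetry of a correctly specified posterior is not available either.

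The action offers another route, because it asks for only one observable to relax: the derivative of the Hamiltonian along the curve. In \eqref{eq:model} this is a polynomial of bounded degree. We show that all such polynomials relax in polynomial time, working directly with the original disorder.

\paragraph{Contributions.}
\begin{itemize}
\item We prove that ALD (Theorem~\ref{thm:ald}) and ALMC (Theorem~\ref{thm:almc}) sample from \eqref{eq:model} in polynomial time along any curve without a phase transition, in the sense of Assumption~\ref{as:curve}.
\item For an external field with a quadratic spike, it is enough to check the condition at the target (Example~\ref{ex:field}). When $\phi(b)=hb$ and $h^2>\xi''(1)-\xi'(1)$, annealing succeeds at every temperature.
\item We prove that equilibrium autocorrelations of polynomials decay to any inverse-polynomial level in polynomial time (Theorem~\ref{thm:relax}). The main tool is a family of replica identities for the local equilibria of the diffusion. Their error is the derivative, in logarithmic time, of the quantity that we want to bound.
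\end{itemize}

\paragraph{Comparison of quantitative results.} Table~\ref{tab} lists the ranges in which polynomial-time sampling in total variation is proved for spherical models. Without a field, our condition becomes $\xi''(0)<1$ and $\xi'(r)<r/(1-r)$ on $(0,1)$, the threshold conjectured in \cite{HMP,HMRW}. The degree of our polynomial depends on the model and on the accuracy.

\begin{table}[h]
\centering
\caption{Polynomial-time sampling for spherical spin glasses.}\label{tab}
\begin{tabular}{llll}
\hline
Work & Algorithm & Field or spike & Range\\ \hline
\cite{GJ} & Langevin diffusion & none & sufficiently high temperature\\
\cite{HMP} & stochastic localization & none & $\xi''(s)<(1-s)^{-2}$ on $[0,1)$\\
\cite{HMRW} & annealed diffusion & none & $\xi''(s)<(1-s)^{-2}$ on $[0,1)$\\
\textbf{This paper} & ALD and ALMC & any polynomial $\phi$ & no transition on the curve\\ \hline
\end{tabular}
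\end{table}

\paragraph{Related works.}
\begin{enumerate}
\item \underline{Action bounds.} He, Jiang, Lei, Wang and Zhang \cite{He} developed the action on finite spaces and applied it to mean-field Ising and Potts models and to bipartite spin systems. Their weak action leaves a small part of the motion unrouted. Our truncated action serves the same purpose, and is defined through the resolvent as in \cite{KV}.
\item \underline{Sampling from spin glasses.} Algorithmic stochastic localization was introduced in \cite{AMS22}. The zero-field Sherrington--Kirkpatrick model can now be sampled throughout its high-temperature phase \cite{DHMR,HLY}. The account in \cite{HLY} also covers the result of Bandeira, El Alaoui and R\"odder for sufficiently strong fields. Shattering obstructs stable samplers \cite{AMS23}. The phase diagram of the spherical model in a field was predicted in \cite{CS,CHS}, and the dynamics on bounded time intervals is analyzed in \cite{BDG,DS}.
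\item \underline{Techniques.} Our groups of replicas are a dynamical version of Monasson's clones \cite{Mon}, and are related to the locally stationary distributions of \cite{LMRRW}. The moment recursion is modeled on Talagrand's cavity computations \cite{TalBook}. The iterated slicing in Lemma~\ref{lem:band} is a spherical form of Bolthausen's conditioning \cite{Bol}; see also \cite{HS}.
\end{enumerate}

\paragraph{Notations and definitions.} We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\pi(f)=\int f\,\dd\pi$, and $b(x)=(x_1,\dots,x_k)$. The total-variation distance is $\tv$. Integrals over spheres use the uniform probability measure. The symbol $\E$ includes the average over $g=(g_p)_p$. The integers $k$ and $\bar p\ge\deg\phi$ are fixed, and $d$ is large. Constants $c,C>0$ may depend on the curve and on stated degrees and tolerances, but never on $d$, on the position $\theta$ on the curve, or on the time scales $\tau$ and $T$. An event is \emph{exponentially likely} if its probability is at least $1-\ee^{-cd}$ for large $d$.

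\section{Preliminaries}

\subsection{Langevin Diffusion and Its Resolvent}

The Langevin diffusion for $\pi\propto\ee^H$ on $S$ has generator $L=d^{-1}(\Delta+\nabla H\cdot\nabla)$ and semigroup $P_t$. After dilation by $\sqrt d$, it is the usual Langevin diffusion on the sphere of radius $\sqrt d$. Its Dirichlet form is $\cE(f,w)=d^{-1}\pi(\nabla f\cdot\nabla w)$, and $\cE(f):=\cE(f,f)$.

For $\tau>0$, the \textbf{resolvent} $G=(1-\tau L)^{-1}=\int_0^\infty\ee^{-s}P_{s\tau}\,\dd s$ runs the diffusion for an exponential time of mean $\tau$. It is a reversible Markov kernel, it satisfies $\cE(Gw)\le\cE(w)$, and
\begin{equation}\label{eq:res}
\pi(fw)=\pi(w\,Gf)+\tau\cE(Gf,w).
\end{equation}
The part of the variance of $f$ that survives at time scale $\tau$ is
\begin{equation}\label{eq:sigma}
\sigma_\tau(f):=\cov_\pi(f,Gf)=\var_\pi(Gf)+\tau\cE(Gf).
\end{equation}
This is the integral of $(1+\tau\omega)^{-1}$ against the spectral measure of $f-\pi(f)$ for $-L$. Hence it is nonincreasing in $\tau$, it lies between $\cov_\pi(f,P_\tau f)$ and $\var_\pi f$, and
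\begin{equation}\label{eq:deriv}
\tau\cE(Gf)=-\tau\partial_\tau\sigma_\tau(f)\le2\big(\sigma_\tau(f)-\sigma_{2\tau}(f)\big).
\end{equation}
For vector-valued functions, these quadratic quantities are summed over coordinates.

\subsection{Truncated Action}

For a smooth curve $\pi_\theta\propto\ee^{H_\theta}$, $\theta\in[0,1]$, define the \textbf{truncated action}
\[
\cA_T:=T\int_0^1\sigma_T(\partial_\theta H_\theta)\,\dd\theta ,
\]
with $\sigma_T$ computed under $\pi_\theta$. As $T\to\infty$, it increases to the integral of the squared $H^{-1}(\pi_\theta)$ norm of $\partial_\theta\log\pi_\theta$, which is the action of \cite{GTC25}. The truncation lets us ignore very deep wells of negligible mass.

\subsection{Concentration and Free Energy}

Part 1 of the next lemma is a standard net argument. Parts 2 and 3 follow from the Bakry--\'Emery gradient bound, the local and global log-Sobolev inequalities, and Talagrand's transport inequality \cite[Chs.~3, 5, 9]{BGL}.

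\begin{lemma}\label{lem:std}
\begin{enumerate}
\item Let $\Omega$ be the set of $g$ for which every $g_p$ has injective norm at most $C_0\sqrt d$. For a large constant $C_0$, $\Pr(\Omega)\ge1-\ee^{-d}$. On $\Omega$, the function $H$, its gradient and the operator norm of its Hessian are $O(d)$ on the unit ball, and $|g_p|^2\le Cd^p$.
\item Suppose that $\nabla^2H\preceq\kappa d\,I$ on $S$ with $\kappa\ge0$, and that $f$ is $1$-Lipschitz. Then $P_tf$ is $\ee^{\kappa t}$-Lipschitz, and $P_t(x,\{|f-P_tf(x)|>\delta\})\le2\exp(-d\delta^2/(4t\ee^{2\kappa t}))$.
\item Let $\mu_y(\dd g)\propto\exp(-|g|^2/2-W(g)+y\cdot g)\,\dd g$ with $W$ convex. Then $W_2(\mu_y,\mu_{y'})\le|y-y'|$ in Wasserstein distance, and $\mu_y(|f-\mu_y(f)|>\delta)\le2\ee^{-\delta^2/2}$ for every $1$-Lipschitz $f$.
\end{enumerate}
\end{lemma}

The only result on spin glasses that our proofs use is the Crisanti--Sommers formula.

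\begin{lemma}[\cite{Tal06,Chen}; see also \cite{HS}]\label{lem:cs}
When $\phi=0$, the free energy $d^{-1}\E\log\int_S\ee^H$ converges to
\[
\CS(\xi):=\inf_\chi\frac12\int_0^1\Big(\xi'(s)\chi(s)+\frac1{\widehat\chi(s)}-\frac1{1-s}\Big)\dd s,\qquad\widehat\chi(s):=\int_s^1\chi ,
\]
where $\chi$ ranges over distribution functions on $[0,1]$ that equal $1$ near $1$.
\end{lemma}

\section{Problem Setup}\label{sec:setup}

For $|b|\le1$ and $s\in[0,1)$, the replica-symmetric potential of the pair $(\xi,\phi)$ is
\[
\cP(b,s):=\phi(b)+\frac12\Big(\xi(1)-\xi(s)+\log(1-s)+\frac{s-|b|^2}{1-s}\Big).
\]
A point $(a,q)$ is critical for $\cP$ exactly when
\begin{equation}\label{eq:crit}
a=(1-q)\nabla\phi(a),\qquad q=|a|^2+(1-q)^2\xi'(q).
\end{equation}
We call $(\xi,\phi)$ \textbf{regular}, with order parameter $(a,q)$, if \eqref{eq:crit} holds together with the following conditions.
\begin{itemize}
\item[(R1)] $\nabla^2\cP(a,q)$ is invertible, and $\inf_s\cP(b,s)<\cP(a,q)$ for all $b\ne a$.
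\item[(R2)] $\xi''(q)<(1-q)^{-2}$.
\item[(R3)] $\xi'(r)-\xi'(q)<\frac1{1-r}-\frac1{1-q}$ for all $r\in(q,1)$.
\end{itemize}
Condition (R1) excludes phase coexistence and criticality of the statistic $b(x)$. Condition (R2) is the de Almeida--Thouless stability condition, and (R3) excludes the dynamical, or shattering, transition \cite{CS,CHS}.

We will use the following observation twice. If $k=1$, $\phi(b)=hb+\frac J2b^2$ and $J(1-q)<1$, then (R1) follows from \eqref{eq:crit} and (R2). Indeed, $\cP(\cdot,q)$ is then a strictly concave quadratic, while
\[
2\partial_s^2\cP(a,q)=(1-q)^{-2}-\xi''(q)+2(q-a^2)(1-q)^{-3}>0 .
\]

Let $H_\theta$ be given by \eqref{eq:model} with parameters $\gamma_p(\theta)$ and $\phi_\theta$, and with the same $g$ for all $\theta\in[0,1]$. The target is $\pi_1$. The basic example is the \textbf{temperature curve} $H_\theta=\theta H$.

\begin{assumption}\label{as:curve}
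The $\gamma_p(\theta)$ and the coefficients of $\phi_\theta$ are smooth in $\theta$ and vanish at $\theta=0$. Each pair $(\xi_\theta,\phi_\theta)$ is regular, with an order parameter that is continuous in $\theta$.
\end{assumption}

The algorithms only evaluate $H_\theta$ and its gradient. They commute with rotations, so they need not know the directions $e_1,\dots,e_k$.

\section{Analysis of Annealed Langevin Diffusion}

ALD starts from the uniform law $\pi_0$ and, at time $t\in[0,T]$, follows the Langevin generator of $\pi_{t/T}$. Let $\nu^{\rm ALD}$ be its law at time $T$, conditionally on $g$.

\begin{theorem}\label{thm:ald}
Under Assumption~\ref{as:curve}, for every $n\ge1$ there is $C$ such that
\[
\E\,\tv(\pi_1,\nu^{\rm ALD})\le d^{-n}\qquad\text{for all }d\ge C\text{ and }T\ge d^C .
\]
\end{theorem}

The first ingredient replaces the Girsanov argument of \cite{GTC25} by an energy estimate that tolerates truncation. It applies on $S$. It also applies to the curve on $\R^d$ in Section~\ref{sec:almc}, where $\cE_\theta(w)$ is the mean of $|\nabla w|^2$.

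\begin{lemma}\label{lem:anneal}
Suppose that $|(\partial_\theta\pi_\theta)(w)|\le s(\theta)\sqrt{1+T\cE_\theta(w)}$ for all smooth $w$ with values in $[0,1]$. Then $\tv(\pi_1,\nu^{\rm ALD})\le2\alpha$, where $\alpha^2=\int_0^1s(\theta)^2\dd\theta$. On $S$ one can take $s(\theta)^2=\sigma_T(\partial_\theta H_\theta)$, so that $\tv(\pi_1,\nu^{\rm ALD})\le2\sqrt{\cA_T/T}$.
\end{lemma}

\begin{proof}
We may assume $\alpha\le\frac12$. Take a smooth, compactly supported $f$ with values in $[0,1]$. Let $w_\theta(x)$ be the expected final value of $f$ for ALD started at $x$ at time $\theta T$. The backward equation $\partial_\theta w_\theta=-TL_\theta w_\theta$ gives
\[
\frac{\dd}{\dd\theta}\pi_\theta(w_\theta)=(\partial_\theta\pi_\theta)(w_\theta),\qquad
\frac{\dd}{\dd\theta}\pi_\theta(w_\theta^2)=(\partial_\theta\pi_\theta)(w_\theta^2)+2T\cE_\theta(w_\theta).
\]
Put $I=T\int_0^1\cE_\theta(w_\theta)\dd\theta$. Since $\cE(w^2)\le4\cE(w)$, the second identity yields $2I\le1+\alpha\sqrt{1+4I}\le\frac32+I$. The first then yields $|\pi_1(f)-\nu^{\rm ALD}(f)|\le\alpha\sqrt{1+I}\le2\alpha$.

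For the last assertion, write $\dot H=\partial_\theta H_\theta$. By \eqref{eq:res},
\[
(\partial_\theta\pi_\theta)(w)=\cov(\dot H,w)=\cov(G\dot H,w)+T\cE(G\dot H,w).
\]
Now apply the Cauchy--Schwarz inequality and \eqref{eq:sigma}.
\end{proof}

The second ingredient is the main estimate. At a fixed $\theta$, define
\[
F_K(x):=(x,x^{\otimes2},\dots,x^{\otimes K}),\qquad\Sigma_K(\tau):=\E\,\sigma_\tau(F_K),\qquad D_K(\tau):=\tau\,\E\,\cE(GF_K).
\]
Then $0\le\Sigma_K\le K$, and $D_K=-\tau\Sigma_K'$ by \eqref{eq:deriv}.

\begin{theorem}\label{thm:relax}
Under Assumption~\ref{as:curve}, for all $K,n\ge1$ there are $c,C>0$ such that
\[
\Sigma_K(\tau)\le C(\tau^{-c}+d^{-n})\qquad\text{for all }\theta\in[0,1],\ \tau\ge1,\ d\ge C .
\]
\end{theorem}

\begin{sketchofproof}
The full proof occupies Appendices~\ref{app:id}--\ref{app:relax}. Draw centers $z$ from $\pi$, and draw a group of replicas from each local equilibrium $G(z,\cdot)$. Their overlaps obey the same integration-by-parts identities as those of independent Gibbs samples, up to an error $O(D_K+\tau^{-1/2})$. Conditions (R1)--(R3) force all overlaps to be close to $(a,q)$, and near that point the linearized identities are invertible. Hence two replicas of one group have almost the same overlap moments as two independent samples. This gives
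\[
\Sigma_K\le C\big(-\tau\Sigma_K'+\tau^{-1/2}+d^{-n}\big),
\]
which integrates to the claim. \qed
\end{sketchofproof}

\begin{proof}[Proof of Theorem~\ref{thm:ald}]
Up to an additive constant, $\partial_\theta H_\theta=\langle y_\theta,F_{\bar p}\rangle$, where $|y_\theta|^2\le Cd^{\bar p+1}$ on $\Omega$. Since $\sigma_T$ is a nonnegative quadratic form, $\sigma_T(\partial_\theta H_\theta)\le|y_\theta|^2\sigma_T(F_{\bar p})$. Theorem~\ref{thm:relax}, with exponent $2n+\bar p+2$, gives
\begin{equation}\label{eq:action}
\E[1_\Omega\,\cA_T/T]\le C\big(d^{\bar p+1}T^{-c}+d^{-2n-1}\big).
\end{equation}
Lemma~\ref{lem:anneal}, Jensen's inequality and $\Pr(\Omega^c)\le\ee^{-d}$ finish the proof.
\end{proof}

A Poincar\'e inequality could not give this result. For pure $p$-spin models with large $p$, part of the regular region has metastable wells and an exponentially large Poincar\'e constant (\cite{BJ}; see \cite[Remark 1.2]{HMP}). This persists in a small field $h$, which changes that constant by a factor of at most $\ee^{2|h|d}$.

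\section{Analysis of Annealed Langevin Monte Carlo}\label{sec:almc}

\subsection{Choice of the Interpolation Curve}

To obtain a finite algorithm, we lift the curve to $\R^d$. Let $C_1$ be such that $|H_\theta|\le C_1d$ on $S$ for all $g\in\Omega$ and all $\theta$. Choose constants $0<r_0<1<r_1$ so that the annulus $A=\{r_0\sqrt d\le|y|\le r_1\sqrt d\}$ has standard Gaussian measure at least $1-\ee^{-(2C_1+1)d}$. Let $\omega:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,r_0/2]$ and to $1$ on $[r_0,\infty)$. Set
\[
V_\theta(y):=\tfrac12|y|^2-\omega(|y|/\sqrt d)\,H_\theta(y/|y|),\qquad\widehat\pi_\theta\propto\ee^{-V_\theta}.
\]
For the temperature curve, $V_\theta=\theta V_1+\frac{1-\theta}2|\cdot|^2$ is a geometric interpolation of the kind studied in \cite{GTC25}.

\subsection{The Discretization Algorithm}

Draw $Y_0$ and $Z_0,\dots,Z_{M-1}$ independently from $\cN(0,I)$, and iterate
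\begin{equation}\label{eq:almc}
Y_{\ell+1}=Y_\ell-\frac TM\nabla V_{\ell/M}(Y_\ell)+\sqrt{\frac{2T}M}\,Z_\ell,\qquad\ell=0,\dots,M-1 .
\end{equation}
Output $Y_M/|Y_M|$, and let $\nu^{\rm ALMC}$ be its law given $g$.

\subsection{Convergence Analysis of the Algorithm}

\begin{theorem}\label{thm:almc}
Under Assumption~\ref{as:curve}, for every $n\ge1$ there is $C$ such that, for $d\ge C$, the iteration \eqref{eq:almc} with $T=d^C$ and $M=\lceil T^2d^{2n+2}\rceil$ satisfies
\[
\E\,\tv(\pi_1,\nu^{\rm ALMC})\le d^{-n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:almc}. The following example, proved in Appendix~\ref{app:ex}, reduces the assumption to a condition on the target alone.

\begin{example}\label{ex:field}
Let $k=1$ and $\phi(b)=hb+\frac J2b^2$.
\begin{enumerate}
\item Suppose that $q\in[0,1)$ satisfies {\rm(R2)}, {\rm(R3)}, $J(1-q)<1$, and
\[
\frac q{(1-q)^2}=\xi'(q)+\frac{h^2}{(1-J(1-q))^2}.
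\]
Then the temperature curve satisfies Assumption~\ref{as:curve}.
\item If $J=0$ and $h^2>\xi''(1)-\xi'(1)$, then such a $q$ exists. Consequently, ALMC samples from $\pi\propto\ee^{\beta H}$ in polynomial time for every fixed $\beta>0$.
\end{enumerate}
\end{example}

With $J=0$, the first part covers the whole region of the temperature--field plane in which \cite{CHS} predicts ergodic equilibrium dynamics. With $J>0$, it covers a ferromagnetic bias, and a misspecified spiked matrix posterior with side information. The threshold in the second part is that of topological trivialization \cite{BCNS}.

\section{Conclusions and Future Work}

For spherical spin glasses with fields and spikes, we have shown that a curve without phase transitions has polynomial truncated action, and that ALMC follows it in polynomial time. Three questions remain. Our exponents come from compactness, and we expect the true cost to be much smaller. We do not prove that annealing fails beyond the dynamical line. Finally, (R1) excludes continuous symmetry-breaking transitions, which annealing should be able to cross because the weights of symmetric modes stay fixed.

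\appendix

\section{Replica Identities for Local Equilibria}\label{app:id}

In Appendices~\ref{app:id}--\ref{app:relax} we fix $\theta$ and omit it from the notation.

\paragraph{Replicas.} Given $g$, draw centers $z_1,z_2,\dots$ independently from $\pi$. For each $s$, draw an infinite \emph{group} of independent replicas from $G(z_s,\cdot)$. We denote the replicas by $x^i$, where the label $i$ specifies a group and a member of it. Write $\E_\tau$ for expectation over everything. Under $\E_\infty$, all replicas are independent samples from $\pi$, given $g$.

The \emph{overlaps} are the variables $R_{ij}=x^i\cdot x^j$ for $i\ne j$, and the coordinates of $b^i=b(x^i)$. Note that $R_{ii}=1$.

\paragraph{Formal sums.} Let $I$ be a finite set of labels that meets $m$ groups, with $n_s\ge1$ labels in group $s$. Suppose that, outside $I$, an array $(c_l)$ takes one value $c_{s,\rm new}$ on each of these groups, and one value $c_{\rm new}$ on all other groups. Define
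\begin{equation}\label{eq:formal}
\fs{l}c_l:=\sum_{l\in I}c_l-\sum_s(n_s-1)\,c_{s,\rm new}-m\,c_{\rm new}.
\end{equation}
Adding a label to $I$ does not change this value. The formal sum is therefore well defined and linear, with $\fs{l}1=0$ and $\fs{l}1_{l=i}=1$. By exchangeability, it applies to every array below.

\begin{lemma}\label{lem:sd}
Let $f$ be a monomial in the overlaps, and let $i$ be a label. Let $e$ be a replica $x^j$ with $j\ne i$, or one of $e_1,\dots,e_k$. Put $v=e-(e\cdot x^i)x^i$. For $K\ge\deg f+\bar p+1$ and $\tau\ge1$,
\begin{multline}\label{eq:sd}
\E_\tau\big[f\,\big(\nabla\phi(b^i)\cdot b(v)-e\cdot x^i\big)\big]+\fs{l}\E_\tau\big[f\,\xi'(R_{il})\,v\cdot x^l\big]\\
+\frac1d\,\E_\tau\big[v\cdot\nabla_{x^i}f+f\,e\cdot x^i\big]=O\big(D_K(\tau)+\tau^{-1/2}\big).
\end{multline}
For $\tau=\infty$, the left side is zero.
\end{lemma}

\begin{proof}
A \emph{network} is a tensor obtained from finitely many tensors, its vertices, by contracting pairs of indices that belong to different vertices. Its norm is at most the product of the norms of its vertices. To see this, merge two vertices at a time along all their shared indices, and use the Cauchy--Schwarz inequality.

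The monomial $f$ is a network with one vertex $(x^l)^{\otimes n_l}$ for each replica involved, and some vertices among $e_1,\dots,e_k$. Averaging over $x^l$, given the centers, replaces its vertex by $U_l=G(x^{\otimes n_l})$, evaluated at the center of its group. We have $|U_l|\le1$.

Fix all centers but one, $z$. Call $w(z)$ \emph{slow} if it is a network whose vertices are fixed unit vectors and boundedly many $U_l$ with $n_l\le K$. By the Leibniz rule, a slow $w$ satisfies
\begin{equation}\label{eq:slow}
|w|\le1,\qquad|Gw|\le1,\qquad\cE(Gw)\le\cE(w)\le C\,\cE(GF_K).
\end{equation}

\emph{Step 1: integration by parts on the sphere.} For a tangent field $Y$, let $\mathcal DY=d^{-1}(\operatorname{div}Y+Y\cdot\nabla H)$. Then $\pi(w\,\mathcal DY)=-d^{-1}\pi(Y\cdot\nabla w)$.

Regard $fv$ as a tangent field in $x=x^i$, and let $z$ be the center of its group. After averaging over the other replicas, this field is $\sum_\alpha Y_\alpha(x)w_\alpha(z)$ with $w$ slow. Here the $Y_\alpha$ are the products of a coordinate of $x^{\otimes n_i}$ with one of the fields $e_c-x_cx$, $1\le c\le d$. Thus $\sum_\alpha|Y_\alpha|^2\le d$. Integrating over $x$ and $z$ and using reversibility, we get
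\[
\Big|\sum_\alpha\pi(w_\alpha\,G\mathcal DY_\alpha)\Big|=\frac1d\Big|\sum_\alpha\pi(Y_\alpha\cdot\nabla Gw_\alpha)\Big|\le\cE(Gw)^{1/2}\le\tau^{-1/2},
\]
because $\tau\cE(Gw)\le\sigma_\tau(w)\le1$. Hence $|\E_\tau\mathcal D(fv)|\le\tau^{-1/2}$.

Since $\operatorname{div}v=-(d-1)\,e\cdot x^i$, the quantity $\E_\tau\mathcal D(fv)$ consists of the first and third terms of \eqref{eq:sd}, together with
\begin{equation}\label{eq:gauss}
d^{-1/2}\sum_p\gamma_p\,\E_\tau\big[f\,v\cdot\nabla_{x^i}\langle g_p,(x^i)^{\otimes p}\rangle\big].
\end{equation}

\emph{Step 2: Gaussian integration by parts.} Each bracket in \eqref{eq:gauss} is a signed sum of $2p$ scalar networks $\cN(g_p)$, each having $g_p$ as one vertex. We claim that
\begin{equation}\label{eq:ibp}
\E_\tau\cN(g_p)=\gamma_p\sqrt d\,\Big(\fs{l}\E_\tau\cN\big((x^l)^{\otimes p}\big)+O(D_K)\Big).
\end{equation}
Substituting this into \eqref{eq:gauss} gives the second term of \eqref{eq:sd} and proves the lemma.

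To prove the claim, first average over the replicas, and then integrate by parts in each coordinate of $g_p$. Apart from the factor $\gamma_p\sqrt d$, differentiating in that coordinate means perturbing $H$ in the direction $\psi$, the corresponding coordinate of $x^{\otimes p}$. Denote this derivative by a dot. It acts on the law $\pi$ of each center and on each vertex $U_l$.

For the law of a center, \eqref{eq:res} gives
\begin{equation}\label{eq:varpi}
\dot\pi(w)=\cov_\pi(\psi,w)=\pi(w\,G\psi)-\pi(w)\pi(G\psi)+\tau\cE(G\psi,w).
\end{equation}
For a function $U=GF$, differentiate the identity
\[
\int_S\ee^H\Big((U-F)w'+\frac\tau d\nabla U\cdot\nabla w'\Big)=0
\]
with the test function $w'$ fixed, and then set $w'=Gw$. By \eqref{eq:res},
\[
\pi(\dot Uw)=\pi\big(\psi(F-U)\,Gw\big)-\frac\tau d\,\pi(\psi\,\nabla U\cdot\nabla Gw).
\]
Reversibility and two more applications of \eqref{eq:res} turn this into
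\begin{equation}\label{eq:varU}
\begin{split}
\pi(\dot Uw)={}&\pi\big(w\,G(\psi F)\big)-\pi(w\,U\,G\psi)\\
&+\tau\cE(Gw,U\,G\psi)-\tau\cE(G\psi,U\,Gw)-\frac\tau d\,\pi(\psi\,\nabla U\cdot\nabla Gw).
\end{split}
\end{equation}

Apply these formulas coordinatewise. In \eqref{eq:varpi}, let $w$ be the contraction of all vertices except $g_p$. In \eqref{eq:varU}, let $w$ be the contraction of all vertices except $g_p$ and $U=U_l$. Both are slow, and so is $G(x^{\otimes p})$.

Sum over coordinates and expand by the Leibniz rule. Every term containing $\tau$ becomes $\tau/d$ times the integral of a network. Two of its vertices are gradients of slow functions or of their images under $G$, and the others have norm at most $1$. No vertex is contracted with itself, since $\psi$, $U$ and $w$ occupy different vertices. By \eqref{eq:slow}, each such term is at most $C\tau\cE(GF_K)$, whose expectation is $CD_K$. This also shows that the derivatives are bounded, which justifies the Gaussian integration by parts.

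It remains to identify the main terms. By \eqref{eq:varU}, each replica involved contributes $\psi$ evaluated at itself, minus $\psi$ at a new replica of its group. By \eqref{eq:varpi}, each group involved contributes $\psi$ at a new replica of that group, minus $\psi$ at a replica of a new group. These contributions add up to \eqref{eq:formal}, which proves \eqref{eq:ibp}.

For $\tau=\infty$ we have $Gf=\pi(f)$. Step 1 is then exact, and \eqref{eq:varpi} and \eqref{eq:varU} hold without the terms containing $\tau$.
\end{proof}

\section{Concentration of the Overlaps}\label{app:conc}

\begin{lemma}\label{lem:band}
For every $\delta>0$ there is a vector $m=m(g)$ with $|m|\le1$ and $||m|^2-q|\le\delta$ such that, for $x\sim\pi$, it is exponentially likely that $|b(x)-a|\le\delta$ and $|x\cdot m-q|\le\delta$.
\end{lemma}

\begin{proof}
We first treat a single regular pair. Say that a random variable \emph{converges exponentially} to a constant if, for each $\delta>0$, it is exponentially likely to be within $\delta$ of it.

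\emph{Step 1: $b(x)$ converges exponentially to $a$.} Write $x=(b,\sqrt{1-|b|^2}\,\tilde x)$. Under the uniform measure, $\tilde x$ is uniform on the unit sphere of $\R^{d-k}$ and independent of $b$, and the density of $b$ is proportional to $(1-|b|^2)^{(d-k-2)/2}$.

On the slice with a given $b$, the function $H$ is the sum of $d\phi(b)$, a centered Gaussian constant of variance $O(d)$, and a Gaussian field with covariance $d\,\xi_b(\tilde x\cdot\tilde x')$, where
\[
\xi_b(t)=\xi\big(|b|^2+(1-|b|^2)t\big)-\xi(|b|^2).
\]
By Lemma~\ref{lem:cs} and Gaussian concentration, the free energy of the slice, including its volume, converges exponentially to
\[
\mathcal F(b)=\phi(b)+\tfrac12\log(1-|b|^2)+\CS(\xi_b).
\]
Taking $\chi=1_{[t,1]}$ gives $\mathcal F(b)\le\cP(b,s)$ for $s=|b|^2+(1-|b|^2)t$. Since $\cP(b,\cdot)$ is nonincreasing on $[0,|b|^2]$, this bound holds for all $s\in[0,1)$.

We check that it is an equality at $(a,q)$. Put $\kappa=1-|a|^2$, $\tilde q=(q-|a|^2)/\kappa$ and $\chi_0=1_{[\tilde q,1]}$. The Crisanti--Sommers functional of $\xi_a$ is convex in $\chi$. Its derivative at $\chi_0$ toward $\chi$ is $\frac12\int_0^1Q\,(\chi-\chi_0)$, where $Q(t)=\xi_a'(t)-\int_0^t\widehat\chi_0^{\,-2}$. By \eqref{eq:crit}, $Q(\tilde q)=0$. By (R2), $Q\ge0$ on $[0,\tilde q]$, and by (R3), $Q\le0$ on $[\tilde q,1)$. These are also the signs of $\chi-\chi_0$. So $\chi_0$ is a minimizer, and $\mathcal F(a)=\cP(a,q)$.

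By (R1), $\mathcal F(b)<\mathcal F(a)$ for $b\ne a$. On $\Omega$, the function $H$ is $Cd$-Lipschitz. Comparing with a small neighborhood of $a$, we find that each $b\ne a$ with $|b|<1$ has a neighborhood of exponentially small expected Gibbs mass. For $|b|=1$ the same follows from the volume bound and $|H|\le Cd$. A finite cover of $\{|b-a|\ge\delta\}$ completes this step.

\emph{Step 2: iteration.} Let $\mathcal T(s)=|a|^2+(1-q)^2\xi'(s)$, and set $q_1=|a|^2$ and $q_{j+1}=\mathcal T(q_j)$. By \eqref{eq:crit} and (R2), $\mathcal T$ is a contraction of $[0,q]$ that fixes $q$. Hence $q_j\to q$.

We prove by induction on $j$, for all regular pairs, that there is $m_j(g)$ with $|m_j|^2=q_j$ such that $x\cdot m_j$ converges exponentially to $q_j$. For $j=1$, take $m_1=(a,0)$.

On the slice $b=a$, the homogeneous parts of $H$ in $\tilde x$ are independent. The linear part is $\tilde h\sqrt d\,\tilde g\cdot\tilde x$, where $\tilde g$ is standard Gaussian and $\tilde h^2=\xi_a'(0)$. Rotate $\tilde g$ to the first axis; this does not change the law of the higher parts. Moreover, $|\tilde g|/\sqrt d$ converges exponentially to $1$. Thus there is a Hamiltonian $\tilde H$ of the form \eqref{eq:model} in dimension $d-k$, with
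\[
\tilde\xi(t)=\xi_a(t)-\tilde h^2t,\qquad\tilde\phi(t)=\tilde ht,
\]
such that, for every $\delta'>0$, it is exponentially likely that $H-\tilde H$ oscillates by at most $\delta'd$ on the slice.

The substitution $s=|a|^2+\kappa t$ shows that this pair satisfies \eqref{eq:crit}, (R2) and (R3), with order parameter $(\tilde h(1-\tilde q),\tilde q)$. It satisfies (R1) by the observation in Section~\ref{sec:setup}. The same substitution conjugates $\mathcal T$ to the map $\tilde{\mathcal T}$ of the new pair, and $\tilde q_1=\tilde{\mathcal T}(0)$. Therefore $q_{j+1}=|a|^2+\kappa\tilde q_j$.

Let $\tilde m_j$ be given by the induction hypothesis, and put $m_{j+1}=(a,\sqrt\kappa\,\tilde m_j)$. For a given $\delta$, the set $\{|\tilde x\cdot\tilde m_j-\tilde q_j|>\delta\}$ has expected mass at most $\ee^{-cd}$ under $\tilde\pi\propto\ee^{\tilde H}$. It is exponentially likely that, for all $|b-a|\le\delta'$, the conditional law of $\tilde x$ given $b$ under $\pi$ is at most $\ee^{C\delta'd}\tilde\pi$. Choose $\delta'\le\delta$ with $C\delta'<c/2$, and use Step 1. This completes the induction. Taking $m=m_j$ for a large $j$ proves the lemma for one pair.

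\emph{Step 3: uniformity.} On $\Omega$ we have $\pi_{\theta'}\le\ee^{C|\theta-\theta'|d}\pi_\theta$, and the order parameter is continuous. So a vector $m$ that works at $\theta$ with tolerance $\delta/2$ works on a neighborhood of $\theta$ with tolerance $\delta$. Finitely many such neighborhoods cover $[0,1]$.
\end{proof}

Let $(X_t)$ be the Langevin diffusion with $X_0\sim\pi$, and let $X_\infty$ be an independent sample from $\pi$, given $g$. Put $\bar R(t)=\E\,X_0\cdot X_t$. By reversibility, $\bar R$ is nonincreasing, with values in $[0,1]$.

\begin{lemma}\label{lem:finite}
Fix $t_1,\delta>0$. Uniformly in $t\in[0,t_1]$, it is exponentially likely that $|X_0\cdot X_t-\bar R(t)|\le\delta$.
\end{lemma}

\begin{proof}
Let $\varphi(x,g)=\E[X_0\cdot X_t\mid X_0=x,\,g]$. By Lemma~\ref{lem:std}(2), it is exponentially likely that $|X_0\cdot X_t-\varphi(X_0,g)|\le\delta$.

For $g,g'\in\Omega$ and a $1$-Lipschitz $f$, Duhamel's formula gives
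\[
\|P^g_tf-P^{g'}_tf\|_\infty\le\frac1d\int_0^t\|\nabla(H^g-H^{g'})\|_\infty\|\nabla P^g_sf\|_\infty\,\dd s\le\frac{C|g-g'|}{\sqrt d}.
\]
Together with the gradient bound, this shows that $\varphi$ is $C$-Lipschitz on $S\times\Omega$ for the metric $|x-x'|+|g-g'|/\sqrt d$. It is invariant under simultaneous rotations of $x$ and $g$ that fix $e_1,\dots,e_k$. Replace $\varphi$ by its McShane extension from $S\times\Omega$, which keeps both properties.

Given $X_0=x$, the density of $g$ is proportional to
\[
\exp\Big(-\tfrac12|g|^2-\log\int_S\ee^{H^g}+\sqrt d\sum_p\gamma_p\langle g_p,x^{\otimes p}\rangle\Big).
\]
The log-partition function is convex in $g$, so Lemma~\ref{lem:std}(3) applies. First, $\varphi(X_0,g)$ is exponentially likely to be within $\delta$ of $\bar\varphi(X_0):=\E[\varphi(X_0,g)\mid X_0]$. Second, $\bar\varphi$ is $C$-Lipschitz.

By invariance, $\bar\varphi$ is constant on the slice $b=a$. By Lemma~\ref{lem:band}, $X_0$ is exponentially likely to be within $\delta/C$ of that slice. Thus $X_0\cdot X_t$ is exponentially likely to be within $3\delta$ of a deterministic number, and hence within $7\delta$ of its mean. Rescaling $\delta$ proves the lemma.
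\end{proof}

\begin{lemma}\label{lem:tail}
For every $\delta>0$ there is $t_0$, independent of $d$, such that uniformly in $t\in[t_0,\infty]$ it is exponentially likely that $|X_0\cdot X_t-q|\le\delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: there is $t_0$ with $\bar R(t_0)\le q+\delta$.} Take $K=\bar p+1$ and a small $\epsilon\in(0,\frac12)$. The nonincreasing function $\Sigma_K+\bar R$ has values in $[0,K+1]$. Hence there is $j\in\{1,\dots,\lceil(K+1)/\epsilon\rceil\}$ such that, with $\tau=\epsilon^{-2j}$, both summands decrease by at most $\epsilon$ on $[\epsilon\tau,\tau/\epsilon]$. By \eqref{eq:deriv}, $D_K(\tau)\le2\epsilon$. Put $r=\bar R(\tau)$.

Let $1,2,3$ be labels in one group, and let $0$ be a label in another. The pair $(x^1,x^2)$ is distributed as $(X_0,X_t)$, where $t/\tau$ is a sum of two independent standard exponential variables. This time lies in $[\epsilon\tau,\tau/\epsilon]$ with probability at least $1-3\epsilon$. By Lemma~\ref{lem:finite},
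\begin{equation}\label{eq:pure}
\E_\tau(R_{12}-r)^2\le C\epsilon
\end{equation}
for large $d$. In this step, $C$ does not depend on $\epsilon$.

Let $\mathsf C$ be the covariance matrix of $G(z,\cdot)$, where $z$ is the center of the first group. Centering a function of $(x^1,x^2)$ in both variables is an orthogonal projection, so $\E|\mathsf C|^2\le\E_\tau(R_{12}-r)^2$. Therefore
\begin{equation}\label{eq:pure2}
\E_\tau(R_{20}-R_{10})^2=2\,\E_\tau[x^0\cdot\mathsf Cx^0]\le C\sqrt\epsilon .
\end{equation}

Lemma~\ref{lem:sd} with $f=1$, $i=1$ and $e=x^2$ says that
\begin{multline*}
\E_\tau\big[\nabla\phi(b^1)\cdot(b^2-R_{12}b^1)-R_{12}+\xi'(R_{12})(1-R_{12}^2)\\
-\xi'(R_{13})(R_{23}-R_{12}R_{13})-\xi'(R_{10})(R_{20}-R_{12}R_{10})\big]=O(\epsilon).
\end{multline*}
By \eqref{eq:pure}, \eqref{eq:pure2} and Lemma~\ref{lem:band}, this becomes
\begin{equation}\label{eq:plateau}
r=(1-r)\big(a\cdot\nabla\phi(a)+\xi'(r)-\E_\tau[R_{10}\,\xi'(R_{10})]\big)+O(\epsilon^{1/4}).
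\end{equation}

Take $m$ from Lemma~\ref{lem:band} with tolerance $\epsilon$, and put $y^l=x^l-m$. It is exponentially likely that $|R_{10}-q-y^1\cdot y^0|\le3\epsilon$. All moments of $y^1\cdot y^0$ are nonnegative, because they are expected squared norms of moment tensors. The Taylor coefficients of $s\,\xi'(s)$ at $q$ are also nonnegative. Hence $\E_\tau[R_{10}\xi'(R_{10})]\ge q\xi'(q)-C\epsilon$.

By \eqref{eq:crit}, $a\cdot\nabla\phi(a)-q\xi'(q)=q/(1-q)-\xi'(q)$. Thus \eqref{eq:plateau} implies
\[
(1-r)\big(\xi'(r)-\xi'(q)\big)-\frac{r-q}{1-q}\ge-C\epsilon^{1/4}.
\]
The left side is continuous in $(\theta,r)$. By (R3), it is negative for $r\in(q,1)$, and it equals $-1$ at $r=1$. By compactness, a small enough $\epsilon$ forces $r\le q+\delta$. We take $t_0=\epsilon^{-2\lceil(K+1)/\epsilon\rceil}$.

\emph{Step 2: later times.} Now take $m$ with tolerance $\delta$, and put $y_t=X_t-m$. Uniformly in $t\in[0,\infty]$, it is exponentially likely that
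\begin{equation}\label{eq:center}
|X_0\cdot X_t-q-y_0\cdot y_t|\le3\delta .
\end{equation}
For every $j$, the moment $\E(y_0\cdot y_t)^j$ is the stationary autocorrelation of $(x-m)^{\otimes j}$. It is therefore nonnegative and nonincreasing in $t$. The case $j=1$ gives $\bar R(t_0)\ge q-4\delta$. By Step 1, Lemma~\ref{lem:finite} and \eqref{eq:center}, we get $\Pr(|y_0\cdot y_{t_0}|>8\delta)\le\ee^{-cd}$.

Since $|y_0\cdot y_t|\le4$, Markov's inequality gives, for even $j$ and $t\ge t_0$,
\[
\Pr(|y_0\cdot y_t|>16\delta)\le\frac{\E(y_0\cdot y_{t_0})^j}{(16\delta)^j}\le2^{-j}+\ee^{-cd}(4\delta)^{-j}.
\]
Choose $j$ to be a small enough multiple of $d$. Then \eqref{eq:center} proves the lemma with $19\delta$ in place of $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:relax}}\label{app:relax}

Call $R_{ij}-q$, for $i\ne j$, and the coordinates of $b^i-a$ the \emph{centered overlaps}. They are bounded by $2$. The random time separating two replicas of one group is below $t_0$ with probability at most $t_0/\tau$. Hence, by Lemmas~\ref{lem:band} and~\ref{lem:tail}, every centered overlap $\zeta$ satisfies
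\begin{equation}\label{eq:tail}
\Pr\nolimits_\tau(|\zeta|>\delta)\le C_\delta/\tau+\ee^{-c_\delta d}.
\end{equation}

Set $N=2n$. Since $\Sigma_K$ increases with $K$, we may assume $K\ge N+\bar p+1$. Put $\epsilon=D_K(\tau)+\tau^{-1/2}$. Let $\Lambda$ be either $\E_\tau$ or $\E_\tau-\E_\infty$. Let $M_j$ be the maximum of $|\Lambda f|$ over monomials $f$ of degree $j$ in the centered overlaps, and set $M_{-1}=0$.

\begin{lemma}\label{lem:rec}
For $1\le m\le N$,
\[
M_m\le C\eta_m,\qquad\text{where}\quad\eta_m:=\sum_{j=m+1}^{m+\bar p}M_j+\frac1d\sum_{j=m-2}^mM_j+\epsilon .
\]
\end{lemma}

\begin{proof}
Fix a monomial $f$ of degree $m-1$ in the centered overlaps. Define
\[
X_{ij}=\Lambda[f(R_{ij}-q)]\ \ (i\ne j),\qquad X_{ii}=0,\qquad Y_i=\Lambda[f(b^i-a)],
\]
\[
\Gamma_i=\fs{l}X_{il},\qquad Z_i=(\Gamma_i,Y_i)\in\R^{1+k},\qquad\bar Z=\fs{l}Z_l .
\]
We must show that $X_{ij}$ and $Y_i$ are $O(\eta_m)$.

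By linearity, \eqref{eq:sd} holds for $f$ and $\Lambda$, with error $O(\epsilon)$. Its third term involves only centered monomials of degrees $m-2$ to $m$, so that term is $O(\eta_m)$. In the first two terms, expand the factors multiplying $f$ around $(a,q)$. The parts of degree at least two contribute $O(\eta_m)$. We now compute the constant and linear parts.

\emph{Constant parts.} Set every $R_{ij}$ with $i\ne j$ equal to $s$, and every $b^i$ equal to $b$. Let $W(b,s)$ be the resulting factor for $e=x^j$. Let $W_*(b,s)\in\R^k$ collect the factors for $e=e_1,\dots,e_k$. The label $l=i$ contributes zero to the formal sum, and $\fs{l}1=0$. Hence
\begin{align*}
W&=(1-s)\,b\cdot\nabla\phi(b)-s+(1-s)^2\xi'(s),\\
W_*&=(I-bb^\top)\nabla\phi(b)-b-(1-s)\xi'(s)\,b .
\end{align*}
A direct calculation gives
\begin{equation}\label{eq:WP}
W=(1-s)\,b\cdot\nabla_b\cP-2(1-s)^2\partial_s\cP,\qquad W_*+\frac{Wb}{1-s}=\nabla_b\cP .
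\end{equation}
So $(W,W_*)$ is an invertible matrix times $\nabla\cP$. It vanishes at $(a,q)$, and by (R1) its Jacobian there is invertible.

\emph{Linear parts.} Below, $\xi'$ and $\xi''$ are evaluated at $q$. First take $e=x^j$. The summand of the formal sum is $\xi'(R_{il})(R_{jl}-R_{ij}R_{il})$. For $l=j$, its linear part contributes $(\xi''(1-q^2)-2q\xi')X_{ij}$. For $l\notin\{i,j\}$, it contributes
\[
\alpha X_{il}+\xi'X_{jl}-q\xi'X_{ij},\qquad\alpha:=q(1-q)\xi''-q\xi' .
\]
The formal sum of the latter over $l\notin\{i,j\}$ is $\alpha(\Gamma_i-X_{ij})+\xi'(\Gamma_j-X_{ij})+2q\xi'X_{ij}$. The first term of \eqref{eq:sd} contributes $-(1+a\cdot\nabla\phi(a))X_{ij}$, and a linear form in $Y_i$ and $Y_j$. By \eqref{eq:crit}, the total coefficient of $X_{ij}$ is $-\rho$, where
\[
\rho=1+a\cdot\nabla\phi(a)+(1-q)\xi'-(1-q)\xi''=\frac1{1-q}-(1-q)\xi'' .
\]
By (R2), $\rho>0$. We obtain
\begin{equation}\label{eq:lin1}
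\rho X_{ij}=\mathsf A\cdot Z_i+\mathsf B\cdot Z_j+O(\eta_m)\qquad(i\ne j).
\end{equation}

For $e=e_1,\dots,e_k$, the summand is the vector $\xi'(R_{il})(b^l-R_{il}b^i)$. The same expansion gives $k$ equations
\begin{equation}\label{eq:lin2}
\mathsf A'Z_i+\xi'\fs{l}Y_l=O(\eta_m).
\end{equation}
The vectors $\mathsf A,\mathsf B$ and the matrix $\mathsf A'$ depend only on $\theta$, and they do so continuously.

\emph{Solving the system.} Take the formal sum of \eqref{eq:lin1} over $j\ne i$. This gives $\rho\Gamma_i+(\mathsf A+\mathsf B)\cdot Z_i=\mathsf B\cdot\bar Z+O(\eta_m)$. Together with \eqref{eq:lin2}, it reads
\begin{equation}\label{eq:lin3}
\mathsf MZ_i=\mathsf M'\bar Z+O(\eta_m),
\end{equation}
where $\mathsf M'$ is a bounded matrix and $\mathsf MZ=(\rho\Gamma+(\mathsf A+\mathsf B)\cdot Z,\ \mathsf A'Z)$ for $Z=(\Gamma,Y)$.

The matrix $\mathsf M$ is invertible. Indeed, suppose that $\mathsf M(\Gamma,Y)=0$. The constant arrays $X_{ij}=-\Gamma$ ($i\ne j$) and $Y_i=Y$ have $\Gamma_i=\Gamma$ and $\bar Z=0$. So they solve \eqref{eq:lin1} and \eqref{eq:lin2} without error. This means that the derivative of $(W,W_*)$ at $(a,q)$ vanishes in the direction $(Y,-\Gamma)$. By \eqref{eq:WP} and (R1), $Y=0$ and $\Gamma=0$. By compactness, $\mathsf M^{-1}$ and $\rho^{-1}$ are bounded along the curve.

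The formal sum of \eqref{eq:lin3} over $i$ annihilates the constant array $\mathsf M'\bar Z$, and leaves $\mathsf M\bar Z=O(\eta_m)$. Hence $\bar Z=O(\eta_m)$. Then \eqref{eq:lin3} gives $Z_i=O(\eta_m)$, and \eqref{eq:lin1} gives $X_{ij}=O(\eta_m)$.
\end{proof}

\paragraph{High moments.} Let $\mu_j$ be the largest value of $\E_\tau|\zeta|^j$ over centered overlaps $\zeta$. It also bounds $\E_\infty|\zeta|^j$, because replicas from different groups are independent Gibbs samples. We have $\mu_{j+1}\le2\mu_j$, and H\"older's inequality gives $M_j\le2\mu_j$.

Since $N$ is even, Lemma~\ref{lem:rec} with $\Lambda=\E_\tau$ and $m=N$ gives
\[
\mu_N\le C\big(\mu_{N+1}+\mu_{N-2}/d+\epsilon\big).
\]
By \eqref{eq:tail}, $\mu_{N+1}\le\delta\mu_N+C_\delta(\tau^{-1}+d^{-n})$. By Young's inequality, $\mu_{N-2}/d\le\delta\mu_N+C_\delta d^{-n}$. Choosing $\delta$ small, we conclude that
\begin{equation}\label{eq:high}
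\mu_N\le C(d^{-n}+\epsilon).
\end{equation}

\paragraph{Low moments.} Now take $\Lambda=\E_\tau-\E_\infty$. Then $M_0=0$, and $M_j\le C\mu_N$ for $N\le j\le K$. Put $M_*=\max_{1\le j<N}M_j$. Applying Lemma~\ref{lem:rec} successively with $m=N-1,\dots,1$ gives $M_*\le C(\mu_N+M_*/d+\epsilon)$. For large $d$, the middle term can be absorbed into the left side. With \eqref{eq:high}, this yields
\begin{equation}\label{eq:low}
M_j\le C(d^{-n}+\epsilon)\qquad(0\le j\le K).
\end{equation}

\paragraph{The differential inequality.} For two labels $1,2$ in the same group,
\[
\E\var_\pi(GF_K)=\sum_{j=1}^K\big(\E_\tau R_{12}^j-\E_\infty R_{12}^j\big).
\]
Expand each power around $q$, and use \eqref{eq:low} and \eqref{eq:sigma}. For some $c\in(0,\frac14]$ and all $\tau\ge1$,
\[
c\,\Sigma_K(\tau)\le D_K(\tau)+\tau^{-1/2}+d^{-n}.
\]
Since $D_K=-\tau\Sigma_K'$, this says that $(\tau^c\Sigma_K)'\le\tau^{c-1}(\tau^{-1/2}+d^{-n})$. Integrating from $1$ to $\tau$ gives
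\[
\Sigma_K(\tau)\le(K+4)\tau^{-c}+d^{-n}/c .
\]
This proves Theorem~\ref{thm:relax}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:almc}}\label{app:almc}

Fix $g\in\Omega$. The choice of $r_0$ and $r_1$ gives $\widehat\pi_\theta(A^c)\le\ee^{-d}$. Conditionally on $A$, the radius and the direction of a sample from $\widehat\pi_\theta$ are independent, and the direction has law $\pi_\theta$. By Lemma~\ref{lem:std}(1),
\begin{equation}\label{eq:V}
\|\nabla^2V_\theta\|_{\rm op}\le C,\qquad|\nabla V_\theta(y)-y|\le C\sqrt d,\qquad|\partial_\theta\nabla V_\theta|\le C\sqrt d .
\end{equation}
The drift has bounded derivatives of all positive orders, and $\widehat\pi_\theta$ has Gaussian tails. So the calculations in Lemma~\ref{lem:anneal} are valid for this curve.

\paragraph{The continuous process.} Let $w:\R^d\to[0,1]$ be smooth. Since $|\partial_\theta H_\theta|\le Cd$,
\[
(\partial_\theta\widehat\pi_\theta)(w)=\E_r\cov_{\pi_\theta}\big(\partial_\theta H_\theta,\,w(r\,\cdot)\big)+O(d\ee^{-d}),
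\]
where $\E_r$ averages over the radius, conditionally on $A$. Moreover,
\[
\E_r\,\cE_\theta\big(w(r\,\cdot)\big)\le2r_1^2\,\widehat\pi_\theta(|\nabla w|^2).
\]
Apply the last assertion of Lemma~\ref{lem:anneal} on each sphere, and use Jensen's inequality. The hypothesis of that lemma then holds on $\R^d$ with
\[
s(\theta)=C\sqrt{\sigma_T(\partial_\theta H_\theta)}+Cd\ee^{-d}.
\]
Thus ALD on $\R^d$ ends within $C\sqrt{\cA_T/T}+Cd\ee^{-d}$ of $\widehat\pi_1$ in total variation.

\paragraph{Discretization.} Put $\mathsf h=T/M\le1$. By \eqref{eq:V} and convexity,
\[
\E|Y_{\ell+1}|^2\le(1-\mathsf h)\,\E|Y_\ell|^2+C\mathsf hd,
\]
so $\E|Y_\ell|^2\le Cd$ for all $\ell$. Interpolate \eqref{eq:almc} by a diffusion whose drift is frozen during each step. Within a step, its mean squared displacement is at most $C\mathsf hd$. By \eqref{eq:V}, its drift differs from the ALD drift by at most $C\mathsf hd$ in mean square. Girsanov's theorem \cite[Lemma 1]{GTC25} bounds the KL divergence of its path law from that of ALD by $CT\mathsf hd=CT^2d/M$.

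Pinsker's inequality and projection onto $S$ now give
\[
\tv(\pi_1,\nu^{\rm ALMC})\le C\Big(\sqrt{\cA_T/T}+\sqrt{T^2d/M}+d\ee^{-d}\Big).
\]
Taking expectations and using \eqref{eq:action} completes the proof. \hfill$\square$

\section{Proof of Example~\ref{ex:field}}\label{app:ex}

\begin{enumerate}
\item For $w\in[0,1-q]$, we have $1-Jw>0$. Put $a(w)=hw/(1-Jw)$, whose absolute value is nondecreasing in $w$. The map $s\mapsto a(w)^2+w^2\xi'(s)$ sends $[0,q]$ into itself, and it is a contraction by (R2). Its fixed point $q(w)$ is continuous and nondecreasing, with $q(1-q)=q$. Hence $\theta=w/(1-q(w))$ is a homeomorphism from $[0,1-q]$ onto $[0,1]$.

The point $(a(w),q(w))$ solves \eqref{eq:crit} for the pair $(\theta^2\xi,\theta\phi)$. For $s\in[q(w),q]$, the bound $w^2\xi''(q)<1$ gives
\[
\theta^2\xi''(s)<(1-q(w))^{-2}\le(1-s)^{-2}.
\]
This proves (R2) and, after integration, (R3) for $r\le q$. For $r>q$, add the inequality
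\[
\theta^2\big(\xi'(r)-\xi'(q)\big)<\frac1{1-r}-\frac1{1-q},
\]
which follows from (R3) at the target. Finally, $\theta J(1-q(w))=Jw<1$, so (R1) follows from the observation in Section~\ref{sec:setup}.

\item Let $\zeta=h^2+\xi'$. The function $\zeta(s)-s\zeta'(s)$ is nonincreasing on $[0,1]$, and it is positive at $1$ by assumption. Hence $\zeta(0)>0$, and $\zeta(s)/s$ has a negative derivative on $(0,1]$. By the intermediate value theorem, there is $q\in(0,1)$ with $\zeta(q)/q=(1-q)^{-2}$. Then $\zeta'(q)<\zeta(q)/q$, which is (R2). For $r\in(q,1)$,
\[
\zeta(r)-\zeta(q)<\frac{r-q}q\,\zeta(q)=\frac{r-q}{(1-q)^2}<\frac1{1-r}-\frac1{1-q},
\]
which is (R3). Replacing $H$ by $\beta H$ multiplies both sides of $h^2>\xi''(1)-\xi'(1)$ by $\beta^2$, so the conclusion holds for every $\beta>0$. \hfill$\square$
\end{enumerate}

\end{document}
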